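# Linear Programming Relaxations of the SparsityBoost Score Become Exact with Enough Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brenner and Sontag proposed the SparsityBoost score for learning Bayesian network structure, and reported that its linear programming relaxations become tight as data accumulate. We prove a theorem of this kind. Suppose the generating network has $n$ nodes, its edges and unshielded triples have a minimum strength, and the total dependence of each variable on the others is bounded. Then $O(\log n)$ samples suffice for a linear program with $O(n)$ local ordering constraints to compute the maximum score exactly. Every optimal solution displays the true Markov equivalence class. No bound on treewidth is needed. The BIC score behaves in the opposite way: on a polytree satisfying the same hypotheses, the level of the relaxation needed for tightness grows with the logarithm of the sample size.

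# 1. Introduction

A Bayesian network on variables $(X_i)_{i\in V}$, $|V|=n$, is a directed acyclic graph (DAG) $G$ together with a distribution of the form
$$P(x)=\prod_{i\in V}P(x_i\mid x_{\mathrm{Pa}(i)}).$$
Observations determine $G$ at best up to **Markov equivalence**, that is, up to its skeleton and its v-structures [VP90]. Score-based learning looks for the DAG that maximizes a penalized likelihood. This problem is NP-hard, even with unlimited data from a general distribution [CHM04]. Leading exact solvers replace each node's choice of parents by a probability distribution over parent sets and solve a linear program (LP) [JSGM10, Cus11]. When the LP is tight, it proves that a structure is optimal without any branching.

Three nodes are enough to see why more data need not help. Let $G$ be $a\to c\leftarrow b$. Let each node take no parents with weight $1/2$, and both other nodes as parents with weight $1/2$. This point is feasible for the standard LP [BC13]. Its expected log-likelihood per sample exceeds that of $G$ by $\frac12I(X_a;X_b\mid X_c)$. With $N$ samples this advantage is of order $N$, whereas the BIC penalty is of order $\log N$. So the relaxation eventually fails.

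The fractional point uses the false edge $\{a,b\}$. The SparsityBoost score of Brenner and Sontag [BS13, BS15] charges a price of order $N$ for such an edge. They proved that its maximizer has good statistical properties, and they found experimentally that it becomes easier to maximize as $N$ grows. That computational property was the stated reason for the score, and it was left unproved. It is the subject of this paper.

## 1.1. The objective function and its relaxations

Each variable takes $q$ values, and $\mathcal G^d$ is the set of DAGs of in-degree at most $d$. The data $\omega_N$ are $N$ independent samples from $P$. Hats denote empirical quantities.

Let $\tau(p)$ be the mutual information of a $q\times q$ table $p$. Fix a reference table $p^\eta$ with $\tau(p^\eta)=\eta>0$. Let $\beta_N(t)$ be the probability that the empirical table of $N$ draws from $p^\eta$ has mutual information at most $t$. The **sparsity boost** of a pair is
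$$\mathrm{sb}(u,v)=\max_{S\subseteq V\setminus\{u,v\},\ |S|\le d}\ \min_s\ -\ln\beta_N\big(\tau(\hat p(u,v\mid s))\big),$$
where $s$ ranges over the observed assignments to $S$. The score of $G'\in\mathcal G^d$ is
$$LL(\omega_N\mid G')-\kappa\ln N\cdot|G'|+\psi\sum_{\{u,v\}\notin G'}\mathrm{sb}(u,v).$$
Here $LL$ is the maximized log-likelihood, $|G'|$ is the number of parameters, and $\kappa\ge0$ and $\psi>0$ are constants. The case analyzed in [BS15] is $q=2$, $\psi=1$. Setting $\psi=0$ gives BIC.

Up to a term independent of $G'$, the score equals $-N\phi(G')$, where $\phi(G')=\sum_i\phi_i(\mathrm{Pa}_{G'}(i))$ and
$$\phi_i(J)=\hat H(X_i\mid X_J)+\frac{\kappa\ln N}{N}(q-1)q^{|J|}+\frac\psi N\sum_{u\in J}\mathrm{sb}(u,i).\tag{1}$$
A relaxation gives each node $i$ a distribution $x_i$ on the sets $J\subseteq V\setminus\{i\}$ with $|J|\le d$. It minimizes $\phi(x)=\sum_{i,J}x_i(J)\phi_i(J)$ subject to constraints satisfied by all DAGs. It is **tight** if its minimum equals $\min_{G'\in\mathcal G^d}\phi(G')$. The standard choice is the family of **cluster constraints** [JSGM10],
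$$\sum_{i\in K}\ \sum_{J:\,J\cap K=\emptyset}x_i(J)\ge1\qquad(\emptyset\ne K\subseteq V).\tag{2}$$
We also use constraints built from local orders.

**Definition 1.** Let $\mathcal U$ be a collection of subsets of $V$. The **ordering relaxation** $\mathcal R(\mathcal U)$ has, besides $x$, a distribution $\mu_U$ on the linear orders of each $U\in\mathcal U$. Its constraints are:

- **(R1)** Any $\mu_U$ and $\mu_{U'}$ induce the same distribution on orders of $U\cap U'$.
- **(R2)** For each $i\in U\in\mathcal U$, there is a coupling of $\sigma\sim\mu_U$ and $J\sim x_i$ under which every element of $J\cap U$ precedes $i$ in $\sigma$.

The relaxation of **level** $k$, written $\mathcal R_k$, uses all sets of at most $k$ nodes.

Condition (R2) is linear once the joint probabilities of $(\sigma,J\cap U)$ are added as variables. Every DAG in $\mathcal G^d$ gives a feasible point, through any of its topological orders.

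By gluing the couplings along $\sigma$, we see that the sets $J\cap U$ are distributed as the parent sets of a random DAG on $U$. Thus $\mathcal R_k$ implies every inequality in these restricted parent sets that is valid for DAGs on $k$ nodes.

## 1.2. Description of main results

The main result is Theorem 2. For a class of networks described by a few constants, it gives a level $k$, independent of $n$ and $N$, at which the relaxation is tight for SparsityBoost once $N\ge C\log n$. One set $U$ per node suffices, namely a ball of constant radius in a graph estimated from the data. The class contains networks on every DAG of bounded degree, including expanders.

Theorem 1 treats a special case in which the two-node cluster constraints already suffice. Theorem 3 shows that the boost is responsible for these results. For BIC, on a network covered by both theorems, the required level is $\Omega(\min\{n,\log N\})$ when $n$ is large and $N\ge n^3$, even with all cluster constraints added.

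The proof of Theorem 2 constructs a dual certificate. The generating graph maximizes the expected likelihood because the chain rule for entropy gives the same total in every order. A local relaxation cannot use this fact, since it has no order on all of $V$. We therefore replace the entropy by a sum of local functions, each of which obeys the chain rule separately.

An approximation alone would leave an error proportional to $n$. Our local function makes no adverse error at a node whose neighborhood is ordered consistently with the true equivalence class. All errors can then be charged to structural mistakes, each of which has a fixed cost.

**Relation to results in the literature.** For $d=1$, the cluster constraints are exact for every objective, by Edmonds' theorem on branchings [Edm67]. For $d\ge2$ the polytopes have been studied closely [CHS17, CJKB17]. We know of no earlier theorem deriving tightness of a polynomial-size LP from statistical assumptions on discrete networks of unbounded treewidth. Section 3.1 gives further comparisons.

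# 2. Finite Sample Tightness of the Relaxation

## 2.1. Notation and Preliminaries

Throughout, $n\ge2$, and $P$ factorizes according to $G\in\mathcal G^d$. We write $H(i\mid S)$ for $H(X_i\mid X_S)$, and likewise for mutual information. The neighbors of $i$ in the skeleton are $\mathrm{Nb}(i)$, its family is $\mathrm{Fa}(i)=\mathrm{Pa}(i)\cup\{i\}$, and $B_r(i)$ is its ball of radius $r$ in the skeleton.

A **triple** $a-c-b$ always means a path in the skeleton whose endpoints are nonadjacent. Its center is $c$. It is a **v-structure** if $a\to c\leftarrow b$.

We use three hypotheses.

**(A1) Edge strength.** Every assignment to at most $d$ variables has probability at least $1/m$. For every edge $\{u,v\}$ and every $S\subseteq V\setminus\{u,v\}$ with $|S|\le d$,
$$\max_s\tau(p(u,v\mid s))\ge\epsilon .$$

**(A2) Triple strength.** Let $a-c-b$ be a triple. Let $S\subseteq\mathrm{Nb}(b)$ have size at most $d$, and contain $c$ exactly when the triple is a v-structure. Then $I(a;b\mid S)\ge\gamma$.

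**(A3) Bounded total dependence.** For every $i$,
$$\sum_{j\ne i}\rho(i,j)\le M,\qquad\text{where }\ \rho(i,j)=\max_{S\subseteq V\setminus\{i,j\}}I(i;j\mid S).$$

Hypothesis (A1) is the edge-strength assumption of [BS15]. Hypothesis (A2) is a quantitative form of orientation faithfulness [RSZ06, URBY13]. Hypothesis (A3) follows from Dobrushin's condition. It also holds for dynamic networks of bounded width with uniformly positive tables, however strong their interactions (Appendix A).

Any one positive distribution with perfect map $G$ satisfies all three hypotheses for some constants. What matters below is uniformity in $n$.

By (A1), each edge has $I(u;v\mid S)\ge\epsilon/m$ for $|S|\le d$, and $I(u;v)\ge\epsilon$. Under (A3), all degrees are therefore at most $\Delta:=\max(2,\lfloor M/\epsilon\rfloor)$, and $|B_r(i)|\le\Delta^{r+1}$.

## 2.2. Concentration of Entropy and Sparsity Boosts

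Hoeffding's inequality and a union bound show that, with probability at least
$$1-2(qn)^{d+2}e^{-2Nt^2},\tag{3}$$
every cell of every empirical table on at most $d+2$ variables is within $t$ of its true value.

**Lemma 1.** *Assume (A1) and $\eta<\epsilon$. There is $\lambda_0>0$, depending only on $p^\eta$ and $\epsilon$, with the following property. For each $\xi>0$ there is $C=C(\xi,q,d,\epsilon,m,p^\eta)$ such that, if $N\ge C\ln(n/\delta)$, then with probability at least $1-\delta$:*

*(a) $|\hat H(T)-H(T)|\le\xi$ whenever $|T|\le d+1$;*

*(b) $\mathrm{sb}(u,v)\le1$ for all edges of $G$, and $\mathrm{sb}(u,v)\ge\lambda_0N>1$ for all other pairs.*

*Proof.* Choose $t_0>0$ so that every table within $t_0$ of $p^\eta$, cell by cell, has mutual information strictly between $\eta/2$ and $(\eta+\epsilon)/2$. Put $\lambda_0=t_0^2$. For $N$ above a constant, Hoeffding's inequality gives
$$\beta_N(\eta/2)\le 2q^2e^{-2N\lambda_0}\le e^{-N\lambda_0},\qquad\beta_N\big((\eta+\epsilon)/2\big)\ge1/2 .$$
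Entropy and $\tau$ are uniformly continuous, and the conditioning events have probability at least $1/m$. Hence, for a small enough constant $t$, the event in (3) implies (a). It also puts every $\tau(\hat p(u,v\mid s))$ within $\min(\eta,\epsilon-\eta)/2$ of its true value.

For an edge, every $S$ then has an assignment whose statistic is at least $(\eta+\epsilon)/2$. For a nonadjacent pair, take $S$ to be the parents of the topologically later node. All its assignments have statistic at most $\eta/2$. Since $\beta_N$ is nondecreasing, (b) follows. ∎

## 2.3. Statement of Finite Sample Tightness

Call a network **star-like** if two conditions hold at each node $i$. First, the parents of $i$ are mutually independent. Second, given $X_i$, the children of $i$ and the vector $X_{\mathrm{Pa}(i)}$ are mutually independent. Every polytree is star-like. So is every two-layer network whose skeleton has no 4-cycle.

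**Theorem 1.** *Let $(G,P)$ be a fixed star-like network satisfying (A1), with $G$ a perfect map for $P$. Let $\eta<\epsilon$ and $\psi>(\ln q)/\lambda_0$. With probability tending to one as $N\to\infty$, the relaxation given by (2) with $|K|=2$ is tight for SparsityBoost.*

The general result allows any positive weight $\psi$.

**Theorem 2.** *Fix $q,d,\epsilon,m,\gamma,M$ and score parameters $p^\eta,\kappa,\psi$, with $\gamma>0$, $0<\eta<\epsilon$ and $\psi>0$. There are constants $R,k,C$ such that the following holds for every $n$, every $\delta\in(0,1)$, and every network satisfying (A1)–(A3). Consider the relaxations*

- *$\mathcal R_k$, whose constraints do not depend on the data;*
- *$\mathcal R(\hat{\mathcal U})$, where $\hat{\mathcal U}$ consists of the $n$ balls of radius $R$ in the graph of pairs with $\mathrm{sb}(u,v)\le1$.*

*If $N\ge C\ln(n/\delta)$, then with probability at least $1-\delta$:*

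*(a) Both relaxations are tight for SparsityBoost, and both have value $\phi(G)$.*

*(b) Every optimal $x$ displays the equivalence class of $G$. The total weight on $u\to v$ and $v\to u$ is $1$ if $u,v$ are adjacent in $G$, and $0$ otherwise. For each triple $a-c-b$, the weight $\sum_{J\supseteq\{a,b\}}x_c(J)$ is $1$ if the triple is a v-structure, and $0$ otherwise.*

*(c) The second relaxation has only $O(n)$ variables and constraints beyond those that make each $x_i$ a distribution.*

From (b), a DAG equivalent to $G$ can be built in polynomial time [DT92]. Its cost equals the LP value. This equality certifies global optimality for the given data, and checking it requires no assumption about $P$.

**Theorem 3.** *Fix $d\ge3$ and $\kappa\ge0$. For each $n\ge3$ there is a binary polytree network, satisfying (A1)–(A3) with constants independent of $n$, with the following property. If $2\le k\le n-1$ and*
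$$N\ge C\,2^{18k}\,n^2\ln(n/\delta),$$
*where $C=C(d,\kappa)$, then with probability at least $1-\delta$ the relaxation $\mathcal R_k$, strengthened by all cluster constraints, is not tight for BIC.*

## 2.4. Proof in the Case of Star-Like Networks

In this case the dual solution has one multiplier per edge.

*Proof of Theorem 1.* For each edge put $\nu(u,i)=\phi_i(\emptyset)-\phi_i(\{u\})$. By (1) this is symmetric in $u$ and $i$. By Lemma 1 it converges in probability to $I(u;i)>0$. Define
$$\tilde\phi_i(J)=\phi_i(J)+\sum_{u\in J\cap\mathrm{Nb}(i)}\nu(u,i).$$
The constraints allow total weight at most one on each edge. So, once all $\nu$ are positive,
$$\phi(x)\ge\sum_i\min_J\tilde\phi_i(J)-\sum_{\text{edges}}\nu .$$
The right side equals $\phi(G)$ if $\mathrm{Pa}(i)$ minimizes $\tilde\phi_i$ for every $i$. We verify that it does, with probability tending to one.

If $J\not\subseteq\mathrm{Nb}(i)$, then $\tilde\phi_i(J)\ge\psi\lambda_0>\ln q$, so $J$ eventually loses to $\emptyset$.

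For $J\subseteq\mathrm{Nb}(i)$, write $\mathrm{TC}(J)=\sum_{u\in J}H(u)-H(J)$, and let $\mathrm{TC}(J\mid i)$ be its conditional version. Then
$$\tilde\phi_i(J)-\tilde\phi_i(\emptyset)\ \longrightarrow\ \mathrm{TC}(J)-\mathrm{TC}(J\mid i)=\mathrm{TC}(J)-\mathrm{TC}(J\cap\mathrm{Pa}(i)\mid i).$$
The first term vanishes for $J\subseteq\mathrm{Pa}(i)$. Since $G$ is a perfect map, it is positive when $|J|\ge2$ and $J$ contains a child of $i$.

If $|\mathrm{Pa}(i)|\le1$, the limit is thus positive for all $|J|\ge2$. The difference is exactly zero for $|J|\le1$, so $\mathrm{Pa}(i)$ is a minimizer.

If $|\mathrm{Pa}(i)|\ge2$, any two parents are dependent given $X_i$. Omitting a parent therefore strictly decreases $\mathrm{TC}(\mathrm{Pa}(i)\mid i)$, and $\mathrm{Pa}(i)$ is the unique minimizer of the limit. ∎

## 2.5. Proof in the General Case

We assume (A1)–(A3) throughout this section. The only further use of (A3) is the following lemma, proved in Section 2.7. It says that, in whatever order the other variables are revealed, nearly all the information about $X_i$ arrives from nearby nodes.

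**Lemma 2.** *For each $\theta>0$ there is $r(\theta)$, depending only on $\theta,\Delta,M$, such that for every $i$ and every sequence $j_1,j_2,\dots$ of distinct other nodes,*
$$\sum_{t:\ j_t\notin B_{r(\theta)}(i)}I(i;j_t\mid j_1,\dots,j_{t-1})\le\theta .$$
*In particular, $I(i;Z\mid T)\le\theta$ whenever $Z\cap B_{r(\theta)}(i)=\emptyset$ and $i\notin T$.*

### 2.5.1. Decomposition into blocks

A competing graph can reverse a long chain of edges at little or no cost. Our certificate must therefore be exact along such chains. We first locate them.

Call $j$ **attached** if it has a parent $u$ with $\mathrm{Pa}(j)\subseteq\mathrm{Fa}(u)$. Such a parent is unique, and we denote it by $\pi(j)$. The edges $\pi(j)\to j$ form a forest, whose trees we call **blocks**. The root of a block is its only unattached node.

Let $u\in\mathrm{Pa}(j)$. Repeated use of $\mathrm{Pa}(j)\subseteq\mathrm{Fa}(\pi(j))$ gives:

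**(B)** *The node $u$ is a parent of each of $j,\pi(j),\pi^2(j),\dots$ until this sequence reaches $u$. If it never does, then $u$ is a parent of all these nodes, including the root, and $u$ lies outside the block.*

List the blocks according to a topological order of their roots, and list each block by increasing depth. Call the resulting order $\prec$. It is topological. Indeed, by (B), a parent in the same block has smaller depth. A parent in another block is a parent of the root, so its own root comes earlier.

A linear order $\sigma$ **misorders** a triple in either of two cases: the triple is a v-structure and its center is not last of the three, or it is not a v-structure and its center is last. The order $\prec$ misorders no triple. Write $J_i^\sigma$ for the set of neighbors of $i$ that precede $i$ in $\sigma$.

**Lemma 3.** *Let $\sigma$ order a set containing $B_2(i)$, and suppose it misorders no triple centered in $B_1(i)$. Then $J_i^\sigma\cup\{i\}\subseteq\mathrm{Fa}(j)$ for some $j$ in the block of $i$.*

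*Proof.* Let $j$ be the $\prec$-last element of $J_i^\sigma\cup\{i\}$. If $j=i$, we are done. Otherwise $i\to j$. Every other $u\in J_i^\sigma$ is adjacent to $j$, since otherwise $u-i-j$ would be misordered. Hence $J_i^\sigma\cup\{i\}\subseteq\mathrm{Fa}(j)$.

Suppose that $j$ lies in a different block, with root $o$. By (B), $i$ is a parent of every node on the tree path $Q$ from $o$ to $j$. So no triple centered in $Q$ is misordered. Let $a$ be the $\prec$-last parent of $o$. As $o$ is unattached, it has another parent $b$ that is not adjacent to $a$.

Take a shortest directed path $y_0\to\dots\to y_t=j$ with nodes in $Q$ that starts at a common child of $a$ and $b$. The v-structure at $y_0$ forces $a,b<_\sigma y_0$.

If $t\ge1$, then by minimality $y_1$ is nonadjacent to one of $a,b$. Call that node $y_{-1}$. Again by minimality, $y_{l-1}\to y_l\to y_{l+1}$ is a triple for each $0\le l<t$. Its center cannot be last in $\sigma$, so by induction $y_l<_\sigma y_{l+1}$. In all cases,
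$$a,b<_\sigma y_0\le_\sigma j<_\sigma i .$$
In particular $i\notin\{a,b\}$. The node $i$ is adjacent to $a$, since otherwise $a\to y_0\leftarrow i$ would be misordered. Likewise $i$ is adjacent to $b$.

Now $a-i-b$ is a triple whose center is last in $\sigma$, so it is a v-structure. Thus $a\prec i$. This contradicts the choice of $a$, because $i$ is also a parent of $o$. ∎

### 2.5.2. A local substitute for the entropy

For a set function $f$ and $i\notin S$, write $\partial_if(S)=f(S\cup\{i\})-f(S)$.

**Proposition 1.** *For each $\theta>0$ there are an integer $h\ge1$, depending only on $\theta,\Delta,M$, and a set function $f=\sum_jf_j$ with the following properties.*

*(a) $f_j(S)$ depends only on $S\cap B_{3h}(j)$, and $f_j(V)-f_j(\emptyset)=H(j\mid\mathrm{Pa}(j))$.*

*(b) $\partial_if(S)\le H(i\mid S)+\theta$ for all $i\notin S$.*

*(c) If $j$ is in the block of $i$ and $i\in\mathrm{Fa}(j)$, then $\partial_if(S)\le H(i\mid S\cap\mathrm{Fa}(j))$ for all $S\not\ni i$.*

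The absence of an error term in (c) is what gives exact tightness.

*Proof.* Set
$$r=r(\theta/2),\qquad\theta'=\frac{\theta}{2\Delta^{r+1}},\qquad r'=r(\theta'),\qquad h=2\Delta^{r'+2}.$$

*Windows.* Consider a block with root $o$. Add a vertex $*$ above $o$ in its tree, and place all nodes of earlier blocks at $*$. Let $\ell(u,v)$ be the resulting tree distance between nodes of this block or earlier ones. By (B), adjacent nodes satisfy $\ell(u,v)\le\Delta$.

For $j$ in the block, define
$$W_j=\{u\prec j:\ \ell(u,j)\le h,\ \text{and $u$ lies in the block or in }B_{2h}(o)\},\qquad\overline W_j=W_j\cup\{j\}.$$
If $W_j$ contains a node of an earlier block, then $j\in B_h(o)$. Hence $\overline W_j\subseteq B_{3h}(j)$. We need three more facts.

**(W1)** *If a skeleton path of length at most $h/\Delta$, using only nodes $\preceq j$, joins $u$ to $j$, then $u\in\overline W_j$. In particular $\mathrm{Pa}(j)\subseteq W_j$.*

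Such a path gives $\ell(u,j)\le h$. If $u$ is in an earlier block, then also $j\in B_h(o)$, so $u\in B_{2h}(o)$.

**(W2)** *If the $\prec$-last element $l$ of $W_j$ lies in the block of $j$, then $W_j\subseteq\overline W_l$.*

Let $u\in W_j$. Write $|\cdot|$ for depth and $\wedge$ for lowest common ancestor. Then
$$\ell(u,l)=|u|+|l|-2|u\wedge l|,\qquad |u\wedge l|\ge\min(|u\wedge j|,|l\wedge j|).$$
Since $|u|,|l|\le|j|$, we get $\ell(u,l)\le\max(\ell(u,j),\ell(l,j))\le h$.

**(W3)** *If all elements of $T$ precede $j$ in $\prec$, then $H(j\mid T\cap W_j)\le H(j\mid T)+\theta'$.*

The set $A=\{u:u\preceq j\}$ is ancestral. So its marginal distribution is Markov for the moral graph of $G[A]$, obtained by joining parents of a common child and dropping directions.

Put $Z=A\setminus B_{r'}(j)$, and let $K$ be the component of $j$ in that moral graph after deleting $Z$. We have $|K|\le\Delta^{r'+1}$, and each moral edge corresponds to a path of length at most two in $G[A]$. Thus $K\subseteq\overline W_j$ by (W1). The Markov property and Lemma 2 now give
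$$H(j\mid T)\ge H(j\mid T\cup Z)=H\big(j\mid(T\cap W_j)\cup Z\big)\ge H(j\mid T\cap W_j)-\theta'.$$

*Definition of $f$.* Put
$$f_j(S)=\mathbf 1[j\in S]\;H(j\mid S\cap W_j).$$
Part (a) holds because $W_j$ contains the parents of $j$ and none of its descendants. Since conditioning reduces entropy,
$$\partial_if_j(S)\le0\qquad(j\ne i).\tag{4}$$

*Proof of (b).* Let $S_j=\{u\in S:u\prec j\}$. By (W3), $\partial_if_i(S)\le H(i\mid S_i)+\theta'$. For $j\in S$ with $j\succ i$, (W3) also gives
$$\partial_if_j(S)\le H(j\mid S_j\cup\{i\})+\theta'-H(j\mid S_j)=\theta'-I(i;j\mid S_j).$$
Use this bound for those $j$ that lie in $B_r(i)$, and use (4) for all remaining $j\ne i$. Then
$$\partial_if(S)\le H(i\mid S_i)-\sum_{j\in S\cap B_r(i),\ j\succ i}I(i;j\mid S_j)+\theta/2 .$$
By the chain rule, $H(i\mid S)=H(i\mid S_i)-\sum_{j\in S,\,j\succ i}I(i;j\mid S_j)$. The terms with $j\notin B_r(i)$ total at most $\theta/2$, by Lemma 2. This proves (b).

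*Proof of (c).* Start from $j_0=j$, and note that $i\in\overline W_{j_0}$. As long as $j_l\ne i$, let $j_{l+1}$ be the $\prec$-last element of $W_{j_l}$. Then $i\preceq j_{l+1}\prec j_l$, so $j_{l+1}$ lies in the same block. By (W2), $i\in W_{j_l}\subseteq\overline W_{j_{l+1}}$. The sequence therefore ends at some $j_t=i$.

For $l<t$, the symmetry of mutual information gives
$$\partial_if_{j_l}(S)=H(i\mid S\cap\overline W_{j_l})-H(i\mid S\cap W_{j_l})\le H(i\mid S\cap\overline W_{j_l})-H(i\mid S\cap\overline W_{j_{l+1}}).$$
The equality also holds if $j_l\notin S$, when both its sides vanish. Moreover, $\partial_if_i(S)=H(i\mid S\cap\overline W_{j_t})$.

Add these relations and discard the other terms by (4). The sum telescopes to
$$\partial_if(S)\le H(i\mid S\cap\overline W_j)\le H(i\mid S\cap\mathrm{Fa}(j)).\qquad∎$$

### 2.5.3. Comparison with the generating network

Fix $0<\lambda\le\min(\gamma,\epsilon/m)$. Set
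$$\theta=\frac\lambda{8\Delta^3},\qquad\xi=\frac\lambda{4^{\Delta+1}\Delta^2}.$$
Take $f$ and $h$ from Proposition 1, and put $R=6h$.

Suppose that each ball $B_R(i)$ lies in some $U_i\in\mathcal U$. Take any feasible point of $\mathcal R(\mathcal U)$. Let $\mathbb E_i$ denote expectation over the coupling $(\sigma,J)$ that (R2) provides for $i$ and $U_i$.

The **defect count** at $i$ is
$$D_i=\mathbf 1[J\ne J_i^\sigma]+\#\{\text{misordered triples whose $\sigma$-later endpoint is }i\}.$$
It is at most $1+\Delta(\Delta-1)\le\Delta^2$. By (R1), the order of a triple has the same law in every $U\in\mathcal U$ containing it. Hence
$$D:=\sum_i\mathbb E_iD_i=\sum_i\Pr\nolimits_i(J\ne J_i^\sigma)+\sum_{\text{triples}}\Pr(\text{misordered}).\tag{5}$$

**Proposition 2.** *Suppose the costs have the form*
$$\phi_i(J)=H(i\mid J)+w_i(J)+\partial_ig(J),$$
*where $g$ is a set function with $|g|\le\xi$, $w_i(J)=0$ for $J\subseteq\mathrm{Nb}(i)$, and $w_i(J)\ge\lambda$ otherwise. Then*
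$$\phi(x)-\phi(G)\ge\frac\lambda{2\Delta^2}D .$$

*Proof.* Under $\mathbb E_i$, let $S$ consist of $J$ together with the $\sigma$-predecessors of $i$ in $U_i$. By (R2), $S\cap U_i$ is exactly that set of predecessors.

**Step 1: the local chain rule.** Fix $j$. The function $\partial_if_j$ vanishes unless $i\in B_{3h}(j)$. For each such $i$ we have $B_{3h}(j)\subseteq U_i$. By (R1), the order on $B_{3h}(j)$ has the same law for all these $i$.

Along any one order, the increments of $f_j$ sum to $f_j(V)-f_j(\emptyset)$. Taking expectations and summing over $j$, we obtain
$$\sum_i\mathbb E_i\,\partial_if(S)=\sum_jH(j\mid\mathrm{Pa}(j)).\tag{6}$$

**Step 2: the cost of a defect.** Put $z_i=H(i\mid J)+w_i(J)-\partial_if(S)$. By Proposition 1(b),
$$z_i\ge I(i;S\setminus J\mid J)+w_i(J)-\theta\ge-\theta .\tag{7}$$
If $D_i>0$, then $z_i\ge\lambda-\theta$. There are three cases.

- If $J\not\subseteq\mathrm{Nb}(i)$, then $w_i(J)\ge\lambda$.
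- If $J\subseteq\mathrm{Nb}(i)$ and $J\ne J_i^\sigma$, then some neighbor $u$ lies in $S\setminus J$. By (A1), $I(i;u\mid J)\ge\epsilon/m$.
- If $J=J_i^\sigma$, there is a misordered triple $a-c-i$ with $a<_\sigma i$. Its center is last exactly when $c\notin J$. So it is a v-structure exactly when $c\in J$. By (A2), $I(i;a\mid J)\ge\gamma$, and $a\in S\setminus J$.

Let $D_i'$ count the misordered triples centered in $B_1(i)$. If $D_i=D_i'=0$, then Lemma 3 and Proposition 1(c) give $\partial_if(S)\le H(i\mid J)$, so $z_i\ge0$. Together with (7), this shows that in every case
$$z_i\ge\frac{\lambda-\theta}{\Delta^2}D_i-\theta D_i'.$$
Each center lies in at most $\Delta+1$ balls $B_1(i)$, so $\sum_i\mathbb E_iD_i'\le(\Delta+1)D$. Using (6), we conclude that
$$\sum_i\mathbb E_i\big[H(i\mid J)+w_i(J)\big]-\sum_iH(i\mid\mathrm{Pa}(i))\ge\Big(\frac{\lambda-\theta}{\Delta^2}-(\Delta+1)\theta\Big)D\ge\frac{3\lambda}{4\Delta^2}D.\tag{8}$$

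**Step 3: the perturbation cancels away from defects.** We claim that
$$\Big|\sum_i\mathbb E_i\,\partial_ig(J)-\sum_i\partial_ig(\mathrm{Pa}(i))\Big|\le4^\Delta\xi D.\tag{9}$$
Replacing $J$ by $J_i^\sigma$ changes the first sum by at most $4\xi\sum_i\Pr_i(J\ne J_i^\sigma)$.

By Möbius inversion, write $g(T)=\sum_{T'\subseteq T}\tilde g(T')$, where $|\tilde g(T)|\le2^{|T|}\xi$. Call $i$ a **hub** of $T$ if $i\in T\subseteq B_1(i)$. Then $\partial_ig(J_i^\sigma)$ is the sum of $\tilde g(T)$ over the sets $T$ in which $i$ is both a hub and $\sigma$-last. By (R1),
$$\sum_i\mathbb E_i\,\partial_ig(J_i^\sigma)=\sum_{T\text{ having a hub}}\tilde g(T)\,\Pr(\text{the $\sigma$-last element of $T$ is a hub}).$$
The same formula with $\prec$ in place of $\sigma$ gives $\sum_i\partial_ig(\mathrm{Pa}(i))$.

Suppose that one of the two orders ends $T$ with a hub $c$, and the other with a non-hub $b$. Some $a\in T\setminus\{b\}$ is not adjacent to $b$. The triple $a-c-b$ has its center last in exactly one of the orders, so $\sigma$ misorders it.

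A given triple arises in this way from at most $2^{\Delta-2}$ sets $T$, since $\{a,b,c\}\subseteq T\subseteq B_1(c)$. Each of them has $|\tilde g(T)|\le2^{\Delta+1}\xi$. In view of (5), this proves (9).

Since $4^\Delta\xi=\lambda/(4\Delta^2)$, the proposition follows from (8) and (9). ∎

*Completion of the proof of Theorem 2.* Take $\lambda=\min(\gamma,\epsilon/m,\psi\lambda_0)$, and let $\xi$ and $R$ be as above. Put $k=\Delta^{R+1}$. Work on the event of Lemma 1, applied with accuracy $\xi/2$.

For $|T|\le d+1$, define
$$g(T)=\hat H(T)-H(T)+\frac{\kappa\ln N}Nq^{|T|}+\frac\psi N\sum_{\text{edges }\{u,v\}\subseteq T}\mathrm{sb}(u,v),$$
where the edges are those of $G$. Set $g(T)=0$ for larger $T$, and put
$$w_i(J)=\frac\psi N\sum_{u\in J\setminus\mathrm{Nb}(i)}\mathrm{sb}(u,i).$$
For large enough $C$ we have $|g|\le\xi$. The costs (1) then have the form required by Proposition 2.

By Lemma 1(b), the estimated graph is the true skeleton. So both relaxations contain every ball $B_R(i)$. Proposition 2 gives $\phi(x)\ge\phi(G)$ at every feasible point. Since $G$ is feasible, (a) follows.

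At an optimum we must have $D=0$. Thus, almost surely, $J=J_i^\sigma$ at each node and no triple is misordered. This gives (b).

Finally, each ball has bounded size and meets a bounded number of other balls. This gives (c). ∎

## 2.6. Proof of the Lower Bound for BIC

The network has $\pm1$-valued nodes $a,b,y_1,\dots,y_{n-2}$, with edges $a\to y_1\leftarrow b$ and $y_l\to y_{l+1}$. The variables $X_a$ and $X_b$ are uniform, and
$$\mathbb E[X_{y_1}\mid X_a,X_b]=\frac{X_a+X_b}8,\qquad\mathbb E[X_{y_{l+1}}\mid X_{y_l}]=\frac{X_{y_l}}4 .$$
Appendix A verifies (A1)–(A3).

We have $\mathbb E[X_{y_l}\mid X_a,X_b]=4^{-l}(X_a+X_b)/2$. Given either value of $X_{y_l}$, the covariance of $X_a$ and $X_b$ is therefore $-16^{-l}/4$. For $\pm1$ variables, Pinsker's inequality bounds mutual information below by half the squared covariance. Hence
$$I(a;b\mid y_l)\ge256^{-l}/32.\tag{10}$$

**Proposition 3.** *For $2\le k\le n-1$, there is a feasible point of $\mathcal R_k$ that satisfies all cluster constraints and has*
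$$\sum_{i,J}x_i(J)H(i\mid J)=H(V)-2^{-k}I(a;b\mid y_{k-1}).$$

*Proof.* Let $V_0=\{b,y_1,\dots,y_{k-1}\}$, a set of $k$ nodes. For $S\subseteq V_0$, build an order $\sigma_S$ as follows. Start with $a$. Take the nodes of $V_0$ in turn, placing each at the front if it belongs to $S$, and at the back otherwise. Then append $y_k,y_{k+1},\dots$. The predecessors of $a$ are exactly $S$.

Each node $i$ has a set $J_i(S)$ of at most three predecessors that d-separates it from its other predecessors.

- For $i\in\{a,b\}$, take the other of these two nodes if it is a predecessor, and the predecessor $y_l$ of smallest index if there is one.
- For $i=y_l$, take its nearest predecessor on each side along the chain of $y$'s, where one exists. If there is none of smaller index, also take whichever of $a,b$ are predecessors.

By the chain rule, $\sum_iH(i\mid J_i(S))=H(V)$ for every $S$.

Let $\mu_U$ be the law of $\sigma_S$ restricted to $U$, for uniform $S$. For $i\ne a$, let $x_i$ be the law of $J_i(S)$, again for uniform $S$. Let $x_a$ be the law of $J_a(S)$ when $S$ is uniform among the sets of *even* size.

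Toggling the membership of $v$ in $S$ changes the parity of $|S|$ and moves only $v$. So the two laws for $S$ induce the same law of orders on any set that misses a node of $V_0$. This includes every set of at most $k$ nodes containing $a$. Thus (R1) and (R2) hold.

The left side of (2) is at least $\sum_{i\in K}\Pr(i\text{ is first in }K)$, with each probability taken under the law used for $x_i$. This sum is $1$ unless $K\supseteq V_0\cup\{a\}$. In that case $a$ is first exactly when $S=\emptyset$, which is more likely under the even law. So (2) holds.

The value of the point, minus $H(V)$, is
$$2^{-k}\sum_{S\subseteq V_0}(-1)^{|S|}H(a\mid S).$$
If $S$ contains some $y_l$ with $l<k-1$, then toggling $y_{k-1}$ leaves $H(a\mid S)$ unchanged. These terms cancel. The four remaining terms of the sum add up to $I(a;b)-I(a;b\mid y_{k-1})$, and $I(a;b)=0$. ∎

*Completion of the proof of Theorem 3.* By (10), the gap in Proposition 3 is at least $\nu:=8\cdot2^{-9k}$.

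The cells of all tables on at most $d+1$ variables are bounded below by a constant. So entropy is Lipschitz near these tables. By (3), with the stated $N$ and probability, all their empirical entropies are within $\nu/(10n)$ of the true ones. For large $C$, the BIC penalty contributes at most $\nu/10$ to $\phi(x)$.

Every DAG satisfies $\sum_iH(i\mid\mathrm{Pa}_{G'}(i))\ge H(V)$, and therefore $\phi(G')\ge H(V)-\nu/5$. The point of Proposition 3 has $\phi(x)\le H(V)-7\nu/10$. Hence the relaxation is not tight. ∎

## 2.7. Proof of the Technical Lemma

*Proof of Lemma 2.* The summands are nonnegative, so we may extend the sequence to all of $V\setminus\{i\}$. Define the mass of a set $Z$ to be $\sum_{j\in Z}\rho(i,j)$. By the chain rule, it bounds $I(i;Z\mid T)$ for every $T$.

Put
$$r_0=0,\qquad r_{l+1}=r_l+2\Delta^{r_l+1},\qquad L=\lceil2M/\theta\rceil,\qquad r(\theta)=r_L .$$
By (A3), some annulus $B_{r_{l+1}}(i)\setminus B_{r_l}(i)$ with $l<L$ has mass at most $\theta/2$. Write $v=\Delta^{r_l+1}$. This annulus splits into $v$ shells of thickness two. One of them, say $Z$, has mass at most $\theta/(2v)$.

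Moral edges span skeleton distance at most two. Given $X_Z$, the variables inside the shell are therefore independent of those outside it.

Let $T_t=\{j_1,\dots,j_t\}$, and put
$$u_t=I(i;j_t\mid T_{t-1}),\qquad u_t'=I(i;j_t\mid T_{t-1}\cup Z).$$
The chain rule gives
$$\sum_tu_t=I(i;Z)+\sum_tu_t',\qquad u_t'-u_t=I(i;Z\mid T_t)-I(i;Z\mid T_{t-1})\le\frac\theta{2v}.$$
Call $t$ near if $j_t\in B_{r_l}(i)$, and far otherwise. There are at most $v-1$ near indices. For a far index, $u_t'=0$ unless $j_t$ lies in the annulus, so $\sum_{\rm far}u_t'\le\theta/2$. Consequently
$$\sum_{\rm far}u_t=I(i;Z)+\sum_{\rm far}u_t'+\sum_{\rm near}(u_t'-u_t)\le\frac\theta{2v}+\frac\theta2+(v-1)\frac\theta{2v}=\theta .$$
Every node outside $B_{r(\theta)}(i)$ has a far index, which proves the first assertion. For the second, list the conditioning set first and the distant nodes after it. ∎

# 3. Discussion

## 3.1. Relation to previous literature

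Brenner and Sontag [BS15] show, for binary variables, that $\tilde O(n^2)$ samples make the score maximizer close to $P$ and free of false edges. They assume a perfect map and edge strength, and give no guarantee for finding the maximizer. Theorem 2 adds (A2) and (A3). In return it gives a tight LP and the exact equivalence class from $O(\log n)$ samples, for any finite alphabet.

Efficient recovery of the class under faithfulness assumptions was already known. It is achieved by constraint-based methods [SGS00, KB07] and by selective greedy search [CM15]. Those methods do not produce a bound on the scores of all competing graphs that is valid whatever generated the data. The new conclusion here is that a small LP produces such a bound and attains it.

Several ingredients have antecedents.

- Definition 1 follows the local-consistency idea of Sherali and Adams [SA90]. Order variables were used in relaxations of structure learning by Guo and Schuurmans [GS06].
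- Cussens, Haws and Studený [CHS17] relate valid inequalities to supermodular functions. Up to sign, the entropy is such a function, but it is not local.
- Approximating a Gibbs entropy by local conditional entropies is familiar; see Austin and Podder [AP18]. Proposition 1 requires in addition a bound on every increment, and exactness within blocks.
- Step 3 of Proposition 2 uses the characteristic-imset expansion of a score [HLS12].
- Lemma 3 is in the spirit of Meek's orientation rules [Mee95].

## 3.2. Directions for future research

The constants in Theorem 2 are very large. Under (A3) alone, Lemma 2 gives a radius of tower type. It would be useful to know how small a level suffices for networks between the star-like case and the general one.

Hypothesis (A3), together with (A1), bounds the total degree and excludes long-range order. We do not know whether bounded degree alone can replace it. Nor do we know whether rapid mixing of the Gibbs sampler is enough.

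Finally, Theorem 3 concerns the hierarchy $\mathcal R_k$ with cluster constraints. It does not exclude a different small convex relaxation for BIC on the same class.

# Appendix A. Networks Satisfying the Hypotheses

For positive $P$, let $\Gamma_{uv}$ be the largest change in total variation of the law of $X_u$, given all other variables, caused by changing only $X_v$. Put $\Gamma_{uu}=0$. **Dobrushin's condition** is $\max_u\sum_v\Gamma_{uv}\le\alpha<1$.

We use the comparison theorem [Geo11, Theorem 8.20] in the following form. Suppose two assignments to a set $F$ differ only on $F'$. Then the conditional laws they induce on a set $A$ disjoint from $F$ differ in total variation by at most
$$\sum_{u\in A}\sum_{v\in F'}\sum_{l\ge1}(\Gamma^l)_{uv}.$$

**Proposition 4.**

*(a) Dobrushin's condition implies (A3) with $M=(q\ln q)\,\alpha/(1-\alpha)$.*

*(b) Suppose $V$ is divided into consecutive slices of at most $w$ nodes, with each parent in the same slice as its child or in the preceding one. If all conditional probability table entries are at least $p>0$, then (A3) holds with $M=2wp^{-w}\ln q$.*

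*(c) Every DAG in $\mathcal G^d$ of degree at most $\Delta_0$ carries a binary distribution satisfying (A1)–(A3), with constants depending only on $d$ and $\Delta_0$.*

*(d) The networks of Section 2.6 satisfy (A1)–(A3), with constants depending only on $d$.*

*Proof.* (a) Suppose the rows of a channel on $q$ symbols are pairwise within $t$ in total variation. They then dominate a common measure of mass at least $1-qt$. So the channel ignores its input with at least that probability, and carries information at most $qt\ln q$.

Under any evidence, this applies to the channel from $X_v$ to $X_u$ with $t=\sum_{l\ge1}(\Gamma^l)_{uv}$. Summing over $v$ proves (a).

(b) The slices form a Markov chain with kernels satisfying $p^w\le K(x,y)\le1$. Given evidence, they still form a Markov chain. For some function $\varphi\ge0$, each new kernel is
$$\frac{K(x,y)\varphi(y)}{\sum_{y'}K(x,y')\varphi(y')}\ge p^w\frac{\varphi(y)}{\sum_{y'}\varphi(y')}.$$
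Each step thus forgets its input with probability at least $p^w$. Nodes $l$ slices apart have $\rho\le(1-p^w)^l\ln q$, and summation gives the claim.

(c) Color the nodes with $0,\dots,\Delta_0^2$ so that distinct nodes within distance two have different colors. Put $\alpha_u=2^{-\mathrm{color}(u)}$. For a small constant $t>0$, take $\pm1$ variables with
$$\mathbb E[X_i\mid X_{\mathrm{Pa}(i)}]=t\sum_{u\in\mathrm{Pa}(i)}\alpha_u\alpha_iX_u .$$
Dobrushin's condition holds with constant $O(t)$, which gives (A3). The law of each variable given all others has probabilities $1/2+O(t)$, which bounds $m$.

Condition on any assignment to $S$, and let $u,v\notin S$. Fixing also the remaining variables at moral distance at least three from $\{u,v\}$ changes the law of $(X_u,X_v)$ by $O(t^3)$, by the comparison theorem. Only boundedly many free variables are left.

Up to a constant and an error $O(t^3)$, their log-probability has a coupling $t\alpha_i\alpha_j$ for each edge $\{i,j\}$. It also has a coupling $-t^2\alpha_i\alpha_j\alpha_c^2$ for each pair of parents $i,j$ of a node $c$. Expanding to second order, the covariance of $X_u$ and $X_v$ is $t\alpha_u\alpha_v+O(t^2)$ if they are adjacent. Otherwise it is
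$$t^2\alpha_u\alpha_v\sum_{c\in\mathrm{Nb}(u)\cap\mathrm{Nb}(v)}\big(\mathbf 1[c\notin S]-\mathbf 1[u\to c\leftarrow v]\big)\alpha_c^2+O(t^3).$$
In the situation of (A2), the sum is a nonempty signed sum of distinct powers of $4$ from a fixed finite list. It is therefore bounded away from zero. For small $t$, Pinsker's inequality gives (A1) and (A2).

(d) All table entries lie in $[3/8,5/8]$, and each pair of nodes shares at most one table. Changing one variable thus multiplies the conditional odds of another by at most $25/9$. This gives $\Gamma_{uv}\le1/4$. Each node has at most three moral neighbors, so (a) applies with $\alpha=3/4$.

The law of each variable given all others is bounded below, uniformly in $n$. This bounds $m$. It also reduces the rest of (A1) and (A2) to keeping the relevant odds ratios away from $1$. Evidence that only rescales rows or columns of a table does not affect its odds ratio, so there are finitely many cases:

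| Pair | Odds ratio |
|---|---|
| $y_l,y_{l+1}$ | $(5/3)^2$ |
| $y_l,y_{l+2}$, with $y_{l+1}$ unobserved | $(17/15)^2$ |
| $a,y_1$, with $b$ observed | $5/3$ |
| $a,y_1$, with $b$ unobserved | $(9/7)^2$ |
| $a,y_2$, with $b,y_1$ unobserved | $(33/31)^2$ |
| $a,b$, given $y_1$ | $15/16$ |

The cases with $a$ and $b$ exchanged are the same. None of these ratios is $1$. ∎
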